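# A One-Shot Proof of the Surrogate Relation between Joint Embedding and Supervised Downstream Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Transfer bounds in self-supervised learning (SSL) control the loss of a downstream linear classifier by the pretext loss of the representation. Wasserer, Fleissner and Ghoshdastidar (2026) proved such a bound for VICReg, Barlow Twins and the Spectral Contrastive loss. They estimate the terms of the pretext loss separately and use Jensen's inequality to reach the loss of the mean classifier. We prove their theorem, with the same hypotheses and constants, by computing one expectation. Draw one example from each class and use the representations of these examples as classifier weights. The expected downstream loss then *equals* their bound with one absolute value removed. The proof needs no mean classifier, no convexity and no auxiliary lemma. It also shows that one labeled example per class meets the bound in expectation.

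**Keywords:** Self-supervised learning, transfer bounds, one-shot classification, probabilistic method

## 1. Introduction

An SSL pipeline first learns a representation $f$ from augmented, unlabeled data and then fits a linear classifier on top of it. The two stages minimize different losses. A guarantee for the first stage therefore reaches the second only through a *transfer bound*, which shows that the pretext loss is a surrogate for the downstream loss.

Wasserer et al. (2026) establish this surrogate relation for variants of three joint embedding losses: VICReg (Bardes et al., 2022), Barlow Twins (BT; Zbontar et al., 2021) and the Spectral Contrastive loss (SCL; HaoChen et al., 2021). Their main result, Theorem 7 of their paper, concerns a downstream loss called the supervised joint embedding (SupJE) loss. It bounds the optimal SupJE loss by the pretext loss, a measure $\sigma'$ of within-class spread, and a correction $\zeta$ for BT. That theorem is our subject. Their PAC-Bayesian bounds on the pretext loss are logically independent of it, and we do not revisit them.

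The standard route to a transfer bound is the *mean classifier approach* of Arora et al. (2019). Sampled representations are replaced by their class means, and convexity shows that this does not increase the loss. Wang et al. (2022) and van Elst and Ghoshdastidar (2025) adapted the approach to augmented data, and Lee (2025) also combines class means with Jensen's inequality. Wang et al. (2026) treat general convex Lipschitz contrastive losses, with a different error term. The only earlier proof of Theorem 7 that we know is the original one, which follows this route too (Table 1).

| | Pretext loss | Classifier used in the proof | Avoids convexity |
|---|---|---|---|
| Arora et al. (2019) | Hinge, logistic | Class means | × |
| Wang et al. (2022) | InfoNCE | Class means | × |
| van Elst and Ghoshdastidar (2025) | SimCLR | Class means | × |
| Wang et al. (2026) | Convex and Lipschitz | Class means | × |
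| Wasserer et al. (2026) | VICReg, BT, SCL | Class means | × |
| This paper | VICReg, BT, SCL | One random example per class | ✓ |

*Table 1: Proofs of transfer bounds. The last two rows prove the same theorem.*

Our starting point is an informal remark of Wasserer et al. (2026, Section 3.3). They observe that the sampled representations in the pretext loss resemble classifier weights, and they motivate class means as an improvement on such random representatives. We keep the random representatives.

The resulting classifier is familiar from few-shot learning (Snell et al., 2017; Qi et al., 2018). Ni et al. (2022) connect such prototype methods to contrastive learning, and Luthra et al. (2026) bound their error for whitened SSL representations. Proving existence by averaging is the first moment method (Alon and Spencer, 2016), and Balcan et al. (2008) already built linear classifiers from random examples in similarity learning. What we add is that, for these losses, the average can be computed exactly and gives the theorem at once.

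**Contribution.**

- We prove the transfer bound at full strength, for all three losses together, in a single display (Section 3.1). The bound for the squared L2 loss follows as before.
- We show that convexity has been removed from the argument. The same proof covers non-convex penalties for which the mean classifier violates the bound (Section 3.2).

## 2. Preliminaries

We recall the setting of Wasserer et al. (2026). This section contains only definitions.

**Data and Representations.** Draw an anchor $\bar x\in\mathcal X$ with label $y\in[C]=\{1,\dots,C\}$. Then draw two views $x,x^+$ independently from an augmentation distribution $\mathcal A(\cdot\mid\bar x)$. Both views inherit the label $y$. Let $\mathcal D_c$ be the law of $x$ given $y=c$, and let $(x',x'^+)$ be a second positive pair, drawn independently in the same way. For a measurable $f:\mathcal X\to\mathbb S^{d-1}$, write

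$$u=f(x),\qquad u^+=f(x^+),\qquad v=f(x'),\qquad v^+=f(x'^+),\qquad \mu_c=\mathbb E[u\mid y=c].$$

These vectors are bounded, so the expectations below exist and may be taken in any order.

**Pretext Task - Joint Embedding Losses.** Put $s=\langle u^+,v\rangle$ and $t=\langle u,v^+\rangle$. Each is the similarity of two independent views, so $s$ and $t$ have the same law. For hyperparameters $\beta,\lambda\ge0$, the population pretext losses are

$$
\mathcal L_m(f)=-2\beta\,\mathbb E\langle u,u^+\rangle+c_m+
\begin{cases}
\lambda\,\mathbb E[s^2], & m\in\{\mathrm{VICReg},\mathrm{SCL}\},\\
\mathbb E[st], & m=\mathrm{BT}.
\end{cases}
\tag{1}
$$

SCL fixes $\beta=1$, and BT fixes $\lambda=1$. The constants are $c_{\mathrm{VICReg}}=2\beta-\lambda/d$, $c_{\mathrm{SCL}}=2-\lambda/d$ and $c_{\mathrm{BT}}=\beta^2d$. Appendix A checks that Equation 1 agrees with the empirical and matrix forms of the losses.

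**Downstream Task - Linear Classification.** For $W\in\mathbb R^{C\times d}$ with rows $w_1,\dots,w_C$, the SupJE loss is

$$
\mathcal L_{\mathrm{SupJE}}(f,W)=\mathbb E_{(x,y)}\Big[-2\beta\langle u,w_y\rangle+\frac{\lambda}{C}\sum_{c\in[C]}\langle u,w_c\rangle^2\Big]+c_m .
\tag{2}
$$

The squared L2 loss is $\mathcal L_{\mathrm{SL}}(f,W)=\mathbb E_{(x,y)}\|Wu-e_y\|_2^2$, where $e_y$ is the $y$-th standard basis vector.

A downstream example $(x,y)$ thus has the law of a labeled view. Wasserer et al. (2026) make the same identification, for instance in step (a) of their Equation 20. Appendix B shows that the theorem is false without it.

## 3. Transfer Analysis with a One-Shot Classifier

We first prove the transfer bounds and then compare the argument with the mean classifier approach.

### 3.1. Transfer Bounds

Equation 2 involves the classifier in two ways: linearly through the row of the true class, and through the penalty on a uniformly chosen row. We therefore want rows that have the right means and that, when chosen uniformly, look like negative samples. One random example per class has both properties.

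**Theorem 1 (Transfer bound for SupJE loss; Wasserer et al., 2026, Theorem 7)** *Suppose that $y$ is uniform on $[C]$, and let $m\in\{\mathrm{VICReg},\mathrm{BT},\mathrm{SCL}\}$. Every $f:\mathcal X\to\mathbb S^{d-1}$ satisfies*

$$
\inf_{W\in\mathbb R^{C\times d}}\mathcal L_{\mathrm{SupJE}}(f,W)\le\mathcal L_m(f)+2\beta\sigma'+\mathbf 1_{\{m=\mathrm{BT}\}}\,\zeta,
$$

*where $\sigma'=\mathbb E\,|\langle u,u^+-\mu_y\rangle|$ and $\zeta=\tfrac12\mathbb E[(s-t)^2]$.*

**Proof** For each class $c$, draw $x_c\sim\mathcal D_c$ independently of everything else, and let $\widehat W$ have rows $f(x_1),\dots,f(x_C)$. Given $(x,y)$, row $y$ has mean $\mu_y$. A uniformly chosen row is the representation of a view independent of $x$, because $\frac1C\sum_c\mathcal D_c$ is the law of a view. Hence

$$
\begin{aligned}
\inf_W\mathcal L_{\mathrm{SupJE}}(f,W)
&\le\mathbb E\,\mathcal L_{\mathrm{SupJE}}(f,\widehat W)\\
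&\overset{\text{(a)}}{=}-2\beta\,\mathbb E\langle u,\mu_y\rangle+\lambda\,\mathbb E[s^2]+c_m\\
&\overset{\text{(b)}}{=}\mathcal L_m(f)+2\beta\,\mathbb E\langle u,u^+-\mu_y\rangle+\mathbf 1_{\{m=\mathrm{BT}\}}\,\mathbb E[s^2-st],
\end{aligned}
\tag{3}
$$

where (a) inserts these two facts into Equation 2, and (b) is Equation 1. In the last line, the first expectation is at most $\sigma'$, and the second equals $\zeta$ since $\mathbb E[s^2]=\mathbb E[t^2]$. ■

The bound for the squared L2 loss follows by completing the square, as in the original paper.

**Corollary 2 (Transfer bound for squared L2 loss; Wasserer et al., 2026, Corollary 8)** *If in addition $\beta=\lambda/C>0$, then*

$$
\inf_{W\in\mathbb R^{C\times d}}\mathcal L_{\mathrm{SL}}(f,W)\le\frac{\mathcal L_m(f)+2\beta\sigma'+\Delta_m}{\beta},
$$

*where $\Delta_{\mathrm{VICReg}}=\lambda(\frac1d-\frac1C)$, $\Delta_{\mathrm{SCL}}=\frac Cd-1$ and $\Delta_{\mathrm{BT}}=\frac1C(1-\frac dC)+\zeta$.*

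**Proof** For $\beta=\lambda/C$, Equation 2 reads $\mathcal L_{\mathrm{SupJE}}=\beta(\mathcal L_{\mathrm{SL}}-1)+c_m$. Apply Theorem 1 and note that $\Delta_m=\beta-c_m+\mathbf 1_{\{m=\mathrm{BT}\}}\zeta$ in all three cases. ■

**Remark 3** The proof bounds the expected loss of $\widehat W$ itself. Both bounds therefore hold, in expectation, for a classifier built from only $C$ labeled views. In particular, they remain true when the infimum is restricted to matrices with unit-norm rows.

### 3.2. Comparison with the Mean Classifier Approach

The original proof (Wasserer et al., 2026, Appendices F and G) is also elementary. It has four stages:

1. A lemma rewrites the contrastive term of BT.
2. The invariance term is bounded from below by splitting $u^+$ around $\mu_y$, following Wang et al. (2022).
3. The contrastive term is bounded from below by conditioning on the class of the negative sample and applying Jensen's inequality.
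4. The bounds are assembled into the loss of the mean classifier $W^\mu$, whose rows are the $\mu_c$.

In our proof, the algebra behind the first two stages is the single subtraction (b), in which both error terms appear as the remainder. The last two stages are replaced by the direct evaluation (a), which involves no estimate. Indeed, $W^\mu=\mathbb E\widehat W$, so in our notation the mean classifier approach proves

$$
\inf_W\mathcal L_{\mathrm{SupJE}}(f,W)\le\mathcal L_{\mathrm{SupJE}}(f,\mathbb E\widehat W)\le\mathbb E\,\mathcal L_{\mathrm{SupJE}}(f,\widehat W).
\tag{4}
$$

Convexity is needed only to insert the middle term, which does not occur in the theorem. A reader who wants the bound for $W^\mu$ itself recovers it from Equations 3 and 4.

To see that our proof makes no hidden use of convexity, take $m\neq\mathrm{BT}$ and replace the square in Equations 1 and 2 by any bounded measurable $\psi:\mathbb R\to\mathbb R$. Equation 3 holds verbatim with $\psi(s)$ in place of $s^2$, so some classifier with unit-norm rows still meets the bound. The mean classifier need not.

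**Example 4 (A clipped penalty)** Let $\psi(r)=\min(r^2,\frac14)$, $\lambda>0$, $d=2C$ and $x^+=x$. Given $y=c$, let $u$ be uniform on $\{e_{2c-1},e_{2c}\}$. Then $\langle u,\mu_c\rangle=\frac12\mathbf 1_{\{c=y\}}$ and $\sigma'=\frac12$. Also, $s=1$ with probability $\frac1{2C}$, and $s=0$ otherwise. Therefore

$$
\mathcal L_m(f)+2\beta\sigma'=c_m-\beta+\frac{\lambda}{8C}
\;<\;c_m-\beta+\frac{\lambda}{4C}=\mathcal L_{\mathrm{SupJE}}(f,W^\mu).
$$

By Equation 3, the expected loss of $\widehat W$ equals the left-hand side.

## 4. Discussion and Future Work

Equation 3 explains what the transfer bound measures. Up to the absolute value in $\sigma'$, it is the expected loss of one-shot classification. Its slack thus has exactly two sources: that absolute value, and the advantage of the best linear classifier over the one-shot classifier.

**Class prior.** Uniformity is used only to identify $\frac1C\sum_c\mathcal D_c$ with the law of a view. For a prior with all $\pi_c>0$, the same proof applies once the weights $1/C$ in Equation 2 are replaced by $\pi_c$.

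**Other downstream losses.** Step (a) uses that the SupJE loss is a sum of terms that each involve one row. Cross-entropy couples the rows, and one example per class is not distributed like a batch of independent negatives. We leave open whether an equally short argument exists in that case.

## References

N. Alon and J. H. Spencer. *The Probabilistic Method*. Wiley, 4th edition, 2016.

S. Arora, H. Khandeparkar, M. Khodak, O. Plevrakis, and N. Saunshi. A theoretical analysis of contrastive unsupervised representation learning. In *ICML*, 2019.

M.-F. Balcan, A. Blum, and N. Srebro. A theory of learning with similarity functions. *Machine Learning*, 72:89–112, 2008.

A. Bardes, J. Ponce, and Y. LeCun. VICReg: Variance-invariance-covariance regularization for self-supervised learning. In *ICLR*, 2022.

Q. Garrido, Y. Chen, A. Bardes, L. Najman, and Y. LeCun. On the duality between contrastive and non-contrastive self-supervised learning. In *ICLR*, 2023.

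J. Z. HaoChen, C. Wei, A. Gaidon, and T. Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. In *NeurIPS*, 2021.

B. Lee. Understanding self-supervised contrastive learning through supervised objectives. *Transactions on Machine Learning Research*, 2025.

A. Luthra, L. Bryant, T. Zhu, and T. Galanti. Which tasks survive self-supervised learning? arXiv:2609.38393, 2026.

R. Ni, M. Shu, H. Souri, M. Goldblum, and T. Goldstein. The close relationship between contrastive learning and meta-learning. In *ICLR*, 2022.

H. Qi, M. Brown, and D. G. Lowe. Low-shot learning with imprinted weights. In *CVPR*, 2018.

J. Snell, K. Swersky, and R. Zemel. Prototypical networks for few-shot learning. In *NeurIPS*, 2017.

A. van Elst and D. Ghoshdastidar. Tight PAC-Bayesian risk certificates for contrastive learning. *SIAM Journal on Mathematics of Data Science*, 7(4):1904–1927, 2025.

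J. Wang, Q. Ma, X. Zhou, G. Hu, H. Li, and X. Liu. Internal discrepancy for contrastive learning: Generalization bounds and downstream behaviors. arXiv:2610.32729, 2026.

Y. Wang, Q. Zhang, Y. Wang, J. Yang, and Z. Lin. Chaos is a ladder: A new theoretical understanding of contrastive learning via augmentation overlap. arXiv:2203.13457, 2022.

T. Wasserer, M. Fleissner, and D. Ghoshdastidar. PAC-Bayesian analysis of the surrogate relation between joint embedding and supervised downstream losses. In *Algorithmic Learning Theory*, PMLR 313:1–33, 2026.

J. Zbontar, L. Jing, I. Misra, Y. LeCun, and S. Deny. Barlow Twins: Self-supervised learning via redundancy reduction. In *ICML*, 2021.

## Appendix A. Equivalent Forms of the Pretext Losses

Wasserer et al. (2026) also give the losses in empirical and matrix form. We verify that both yield Equation 1. These expansions are standard (see also Garrido et al., 2023) and are common to both proofs.

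**Empirical form.** On $n$ independent positive pairs, the empirical loss is $c_m$, plus an average of copies of $-2\beta\langle u,u^+\rangle$, plus $\lambda$ times an average of terms that each involve two distinct pairs.

For VICReg and SCL, each such term is a weighted average of squared similarities of independent views, so its mean is $\mathbb E[s^2]$. For BT, each term is distributed as

$$\tfrac12\big(\langle u^+,v^+\rangle\langle u,v\rangle+st\big).$$

Exchanging $v$ and $v^+$ preserves the joint law and turns the first product into $st$, so the mean is $\mathbb E[st]$.

**Matrix form.** SCL is defined directly by Equation 1. The other two losses are

$$
\mathcal L_{\mathrm{VICReg}}(f)=\lambda\big\|\Sigma-\tfrac1dI\big\|_F^2+\beta\,\mathbb E\|u-u^+\|_2^2,
\qquad
\mathcal L_{\mathrm{BT}}(f)=\|K-\beta I\|_F^2,
$$

where $\Sigma=\mathbb E[uu^\top]=\mathbb E[vv^\top]$ and $K=\mathbb E[u(u^+)^\top]=\mathbb E[v^+v^\top]$. Independence of the two pairs gives $\|\Sigma\|_F^2=\mathbb E[s^2]$ and $\|K\|_F^2=\mathbb E[st]$. Moreover, $\operatorname{tr}\Sigma=1$, $\operatorname{tr}K=\mathbb E\langle u,u^+\rangle$ and $\|u-u^+\|_2^2=2-2\langle u,u^+\rangle$. Expanding the squares gives Equation 1.

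## Appendix B. The Downstream Distribution

We show that Theorem 1 would fail if the downstream loss were evaluated on unaugmented anchors. The convention of Section 2 is thus part of the theorem, whichever proof is used.

Let $C=d=2$ and $\beta=\lambda=1$. Take two equally likely anchors, one per class, each with a single deterministic view. Let $f$ map both anchors to $e_1$ and the two views to $(\sqrt3/2,\pm1/2)$. Then $s=t$ is uniform on $\{1,\frac12\}$. Hence $\zeta=0$ and $\mathcal L_m(f)=c_m-2+\frac58$ for all three losses.

We have $\sigma'=0$ if the class means are computed on views, and $\sigma'=1-\sqrt3/2$ if they are computed on anchors. In either case, the right-hand side of Theorem 1 is at most $c_m+\frac58-\sqrt3<c_m-1$. On anchors, however, every $W$ has loss

$$c_m+\frac12\sum_{c=1}^2\big(\langle e_1,w_c\rangle^2-2\langle e_1,w_c\rangle\big)\ge c_m-1 .$$
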